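\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\!\top}}

\title{Asymptotically sharp spectral thresholds\\
for correlation matrices with bounded margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension ten and above, some correlation matrices are not Spearman matrices.
We determine asymptotically which bounds on the extreme eigenvalues rule this out.
As $\Lambda\to\infty$, every correlation matrix, of any size, with spectrum in
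$[1-(3-o(1))/\log\Lambda,\ \Lambda]$ is a Spearman matrix, and the constant $3$ is
best possible. In dimension $d$, the largest weight that can always be retained when
shrinking towards the identity is $(3+o(1))/\log d$. The same statements hold for
every standardised margin that is bounded on at least one side, with $3$ replaced by
the squared distance from the mean to the nearer end of the support. We also deduce
that the Grothendieck constant of the complete graph on $d$ vertices is
$\log d+O(\log\log d)$.
\end{abstract}

\section{Introduction}

Let $P_d$ be the set of $d\times d$ correlation matrices. A law $F$ on $\R$ is
\emph{standardised} if it has mean $0$ and variance $1$. For such a law,
$S_d^F\subseteq P_d$ consists of the correlation matrices of random vectors all of
whose margins are $F$. When $F$ is uniform on $[-\sqrt3,\sqrt3]$ this is the set
$S_d$ of Spearman matrices.

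Embrechts, McNeil and Straumann \cite{EMS} raised the question of which correlation
matrices are Spearman matrices. All of them are when $d\le9$, by Devroye and Letac
\cite{DL}. Counterexamples were found for $d\ge12$ by Wang, Wang and Wang \cite{WWW},
for $d=11$ by Phillips \cite{Ph}, and for $d=10$ by Wang and Zhang \cite{WZ}. Phillips
also showed that arcsine margins first fail at $d=6$.

These results locate the first failure. In higher dimensions one wants to know which
matrices can still be used. We give an asymptotically sharp answer in terms of the
extreme eigenvalues. Put
\begin{align*}
 \alpha_F(d)&=\sup\{\alpha\in[0,1]:\ R\in S_d^F\text{ whenever }R\in P_d,\
   \lambda_{\min}(R)\ge1-\alpha\},\\
 \beta_F(\Lambda)&=\sup\{\alpha\in[0,1]:\ R\in S_d^F\text{ whenever }d\ge1,\ R\in P_d,\
   \operatorname{spec}R\subseteq[1-\alpha,\Lambda]\}.
\end{align*}
The matrices in the first line are exactly the shrunk matrices
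$\alpha R'+(1-\alpha)I$ with $R'\in P_d$. The second line places no restriction on
the dimension. Suppose that the support of $F$ is bounded on at least one side, and
let $b$ be the distance from $0$ to its nearer end. Our main result,
Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:main}
 \alpha_F(d)\sim\frac{b^2}{\log d}\quad(d\to\infty),\qquad\qquad
 \beta_F(\Lambda)\sim\frac{b^2}{\log\Lambda}\quad(\Lambda\to\infty).
\end{equation}
All logarithms are natural. One has $b^2=3$ for uniform margins, $b^2=2$ for arcsine
margins, $b^2=2k+1$ for $\mathrm{Beta}(k,k)$, and $b^2=k$ for the gamma law of shape
$k$. Fair signs have $b^2=1$, which covers Kendall's tau matrices \cite{MNS}.
Theorem~\ref{thm:tails} gives the corresponding thresholds for symmetric laws with
tails $\exp(-(c+o(1))t^p)$, $p>2$.

Wang and Zhang \cite[\S4]{WZ} introduced the shrinkage problem for uniform margins;
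their $\lambda(d)$ is our $1-\alpha_F(d)$. They proved that
$\alpha_F(d)\ge\binom d2^{-1}$ and that $\alpha_F(d)\to0$. For fair signs the problem
is older, because $1/\alpha_F(d)$ is then the Grothendieck constant of the complete
graph. Gaussian rounding bounds that constant by $O(\log d)$ \cite{NRT,Meg,CW}. After
work of Kashin and Szarek \cite{KS}, a lower bound of the same order was proved by
Alon, Makarychev, Makarychev and Naor \cite{AMMN}. For bounded margins the order of
magnitude of $\alpha_F(d)$ can be deduced from these results. To our knowledge, the
exact constant and the sharp dimension-free threshold are new, even for signs.
Corollary~\ref{cor:groth} gives the asymptotics of the Grothendieck constant of the
complete graph, and of its rank-$r$ version \cite{BOV} for each fixed $r$.

The constant in \eqref{eq:main} is twice the one that Gaussian rounding suggests.
The largest of $d$ independent standard normal variables is about $\sqrt{2\log d}$,
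but we show that one may stop at about $\sqrt{\log d}$. More precisely, a positive
definite matrix with diagonal at most $1$ and condition number at most $\kappa$ is
exactly the covariance matrix of variables bounded by $(1+o(1))\sqrt{\log\kappa}$,
whatever its size (Theorem~\ref{thm:bounded}).

\section{Reducing the problem}\label{sec:red}

It is enough to obtain the right off-diagonal entries from variables that are
suitably small. Independent randomisation then corrects the margins and leaves those
entries unchanged. We record two forms of this standard device.

Let $W$ be uniform on the unit sphere of $\R^r$, and let $F_r$ be the law of
$\sqrt r\,W_1$. Thus $F_1$ is the fair sign, $F_2$ is the arcsine law and $F_3$ is the
uniform law. Let $C_d^r$ be the convex hull of the matrices in $P_d$ of rank at most
$r$; it is compact. If $u_1,\dots,u_d$ are unit vectors in $\R^r$, the variables
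$\sqrt r\ip{u_i}{W}$ have law $F_r$ and correlations $\ip{u_i}{u_j}$. Taking mixtures,
as in \cite{DL}, gives
\[
 C_d^r\subseteq S_d^{F_r}.
\]

\begin{lemma}\label{lem:ball}
Let $R\in P_d$. If there are random vectors $Z_1,\dots,Z_d$ in the unit ball of $\R^r$
with $\E\ip{Z_i}{Z_j}=R_{ij}$ for $i\ne j$, then $R\in C_d^r$.
\end{lemma}

\begin{proof}
Write $Z_i=|Z_i|\,e_i$ with $e_i$ a unit vector. Given all the $Z_j$, let
$U_i=\pm e_i$ with probabilities $(1\pm|Z_i|)/2$, independently for different $i$.
The conditional mean of $U_i$ is $Z_i$. Hence $R$ is the expected Gram matrix of the
unit vectors $U_1,\dots,U_d$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $F$ be standardised, let $X\sim F$, and let $R\in P_d$. Suppose that
$Z_1,\dots,Z_d$ are bounded centred random variables with $\E Z_iZ_j=R_{ij}$ for
$i\ne j$. Suppose also that, for each $i$ and each choice of sign,
\begin{equation}\label{eq:stoploss}
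 \E(\pm Z_i-t)_+\le\E(\pm X-t)_+\qquad(t\ge0).
\end{equation}
Then $R\in S_d^F$.
\end{lemma}

\begin{proof}
Since the means agree, \eqref{eq:stoploss} says that $Z_i$ precedes $X$ in the convex
order. By Strassen's theorem \cite{St}, there is a Markov kernel that produces from
$Z_i$ a variable $X_i\sim F$ with $\E[X_i\mid Z_i]=Z_i$. Apply these kernels
independently, given $(Z_1,\dots,Z_d)$. Then $\E X_iX_j=\E Z_iZ_j$ for $i\ne j$.
\end{proof}

\section{Compatibility: a stopped Brownian motion}\label{sec:pos}

Fix $r\ge1$. If $Y$ is a random $d\times r$ matrix with rows $Y_1,\dots,Y_d$, put
\[
 \Gamma(Y)=\tfrac1r\,\E\,YY\tp=\bigl(\tfrac1r\,\E\ip{Y_i}{Y_j}\bigr)_{i,j}.
\]
We call $Y$ \emph{symmetric} if $-Y$ has the same law as $Y$. We write $A\preceq B$
when $B-A$ is positive semidefinite.

We run a correlated Brownian motion and stop each row when it reaches a given length.
Walks of this kind are familiar from discrepancy theory and from the rounding of
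semidefinite programs \cite{LM,ABG}. Stopping many rows together could cause a large
error in the covariance, so we also block the directions in which the stopped rows
are strongly correlated. The idea of blocking large singular directions also appears
in discrepancy theory; see for instance \cite{BJ}. Balancing the two errors leaves
only the square root of the condition number, and this is the source of the sharp
constant.

\begin{lemma}\label{lem:step}
Let $C$ be a positive definite $d\times d$ matrix with diagonal entries at most $1$ and
condition number at most $\kappa$. Let $T>\sqrt r$ and $0<\rho<1$ satisfy
\begin{equation}\label{eq:delta}
 2\sqrt\kappa\,\delta(T)\le\rho^2,\qquad\text{where}\quad
 \delta(T)=(eT^2/r)^{r/2}e^{-T^2/2}.
\end{equation}
Then there is a symmetric random $d\times r$ matrix $Y$ with
\[
 (1-\rho)^2C\preceq\Gamma(Y)\preceq(1+\rho)^2C,
\]
whose rows satisfy $|Y_i|\le T$ and $\E e^{\ip\xi{Y_i}}\le e^{|\xi|^2/2}$ for all
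$\xi\in\R^r$.
\end{lemma}

\begin{proof}
Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $C$. Put $S=C^{1/2}$ and
$\theta=\sqrt{\lambda_-\lambda_+}$. For a diagonal matrix $D$ with entries in
$\{0,1\}$, let $\Pi(D)$ be the orthogonal projection onto the sum of the eigenspaces of
$SDS$ with eigenvalue at most $\theta$. Then
\begin{equation}\label{eq:proj}
 I-\Pi(D)\preceq\theta^{-1}SDS,\qquad DS\,\Pi(D)\,SD\preceq\theta D.
\end{equation}
The first inequality follows from the spectral theorem. The matrix on the left of the
second vanishes on $\ker D$, and it has the same norm as $\Pi(D)SDS\Pi(D)$, which is
at most $\theta$.

Let $B(t)$ be a $d\times r$ matrix of independent standard Brownian motions. For
$0\le t\le1$ define
\[
 Y(t)=\int_0^t(I-D_s)\,S\,\Pi_s\,dB(s),\qquad \Pi_s=\Pi(D_s),
\]
where the diagonal matrix $D_s$ has a $1$ in position $i$ exactly when $|Y_i|$ has
reached $T$ by time $s$. The integrand is constant between hitting times, of which
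there are at most $d$, so the process is well defined by recursion. Put $Y=Y(1)$.
A row stops moving when its length reaches $T$, so $|Y_i|\le T$. Replacing $B$ by $-B$
shows that $Y$ is symmetric.

The martingale $\ip\xi{Y_i(t)}$ has quadratic variation at most $C_{ii}|\xi|^2$ on
$[0,1]$. This gives $\E e^{\ip\xi{Y_i}}\le e^{|\xi|^2/2}$. Averaging over
$\xi\sim N(0,sI_r)$ with $0<s<1$, we obtain $\E e^{s|Y_i|^2/2}\le(1-s)^{-r/2}$.
Markov's inequality with $s=1-r/T^2$ now gives $\Prob(|Y_i|=T)\le\delta(T)$. Therefore
\begin{equation}\label{eq:dead}
 \E D_t\preceq\delta(T)\,I\qquad(0\le t\le1).
\end{equation}

We compare $Y$ with $G=SB(1)$, for which $\Gamma(G)=C$. We have
\[
 G-Y=\int_0^1\bigl(S(I-\Pi_t)+D_tS\,\Pi_t\bigr)\,dB(t).
\]
In It\^o's isometry the cross terms vanish, since $\Pi_t(I-\Pi_t)=0$. By
\eqref{eq:proj} and \eqref{eq:dead},
\begin{align*}
 \Gamma(G-Y)&=\E\int_0^1\bigl(S(I-\Pi_t)S+D_tS\,\Pi_t\,SD_t\bigr)\,dt\\
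 &\preceq\E\int_0^1\bigl(\theta^{-1}CD_tC+\theta D_t\bigr)\,dt
 \;\preceq\;\delta(T)\bigl(\theta^{-1}C^2+\theta I\bigr).
\end{align*}
Now $\theta^{-1}C^2+\theta I\preceq(\lambda_+/\theta+\theta/\lambda_-)C\preceq
2\sqrt\kappa\,C$, so $\Gamma(G-Y)\preceq\rho^2C$. For any $u\in\R^d$, the triangle
inequality in $L^2$ gives
\[
 \Bigl|\sqrt{u\tp\Gamma(Y)u}-\sqrt{u\tp Cu}\Bigr|\le\rho\sqrt{u\tp Cu},
\]
which is the required bound on $\Gamma(Y)$.
\end{proof}

The error is small relative to $C$ in every direction, so it can be removed by
iteration.

\begin{theorem}\label{thm:bounded}
For each $r\ge1$ there is a number $\kappa_0(r)$ with the following property. Let
$\kappa\ge\kappa_0(r)$. Let $C$ be a positive definite matrix, of any size $d$, with
diagonal entries at most $1$ and condition number at most $\kappa$. Then there is a
symmetric random $d\times r$ matrix $Y$ such that
\[
 \Gamma(Y)=C\qquad\text{and}\qquad |Y_i|^2\le\log\kappa+(r+10)\log\log\kappa
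 \quad\text{for all }i.
\]
Its rows also satisfy $\E e^{\ip\xi{Y_i}}\le e^{\sigma^2|\xi|^2/2}$ for all
$\xi\in\R^r$, where $\sigma^2=\bigl(1-6/(\log\kappa)^2\bigr)^{-1}$.
\end{theorem}

\begin{proof}
Throughout, $\kappa$ is large in terms of $r$ alone. Put
\[
 \rho=(\log\kappa)^{-2},\qquad T_0^2=\log\kappa+(r+9)\log\log\kappa,\qquad T_j=2^jT_0 .
\]
Since $T_0^2\le2\log\kappa$, we have
$4\kappa\,\delta(T_0)^2\le4(2e)^r(\log\kappa)^{-9}\le\rho^4$. Also
$\delta(2T)/\delta(T)=2^re^{-3T^2/2}\le3^{-1/2}$ for $T\ge T_0$. Hence
\eqref{eq:delta} holds with $(3^j\kappa,T_j)$ in place of $(\kappa,T)$, for every
$j\ge0$.

Set $C_0=C$. Suppose that $C_j\preceq C$ is positive definite, with condition number
at most $3^j\kappa$. Apply Lemma~\ref{lem:step} to $C_j$ and $T_j$ to obtain $Y^{(j)}$,
and define $C_{j+1}$ by
\begin{equation}\label{eq:rec}
 C_j=(1-4\rho)\,\Gamma(Y^{(j)})+6\rho\,C_{j+1}.
\end{equation}
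The inequalities $(1-4\rho)(1+\rho)^2\le1-2\rho$ and $(1-4\rho)(1-\rho)^2\ge1-6\rho$
show that $\frac13C_j\preceq C_{j+1}\preceq C_j$. So the construction continues.

Take the $Y^{(j)}$ to be independent, and put
\[
 Y=\sqrt{1-4\rho}\,\sum_{j\ge0}(6\rho)^{j/2}\,Y^{(j)}.
\]
The series converges uniformly, and $|Y_i|\le T_0/(1-2\sqrt{6\rho})$. As
$\sqrt\rho=1/\log\kappa$, the square of this bound is $T_0^2+O(1)$, which is at most
$\log\kappa+(r+10)\log\log\kappa$. The summands are independent and symmetric, so $Y$
is symmetric and \eqref{eq:rec} gives
\[
 \Gamma(Y)=(1-4\rho)\sum_{j\ge0}(6\rho)^j\,\Gamma(Y^{(j)})=C .
\]
The last assertion follows from independence and $\sum_j(6\rho)^j=\sigma^2$.
\end{proof}

\begin{corollary}\label{cor:Z}
Let $\Lambda$ be sufficiently large in terms of $r$. Put $\ell=\log\Lambda$, and let
$\ell^{-2}\le\alpha\le\frac12$. If $R\in P_d$ has spectrum in $[1-\alpha,\Lambda]$,
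then there are symmetric random vectors $Z_1,\dots,Z_d$ in $\R^r$ with
$\E\ip{Z_i}{Z_j}=R_{ij}$ for $i\ne j$, and
\[
 \E|Z_i|^2\le2\alpha,\qquad r\,|Z_i|^2\le\alpha\bigl(\ell+(r+15)\log\ell\bigr).
\]
When $r=1$ they also satisfy
$\Prob(|Z_i|>t)\le2\exp\bigl(-t^2/(2\alpha(1+2/\ell))\bigr)$ for $t\ge0$.
\end{corollary}

\begin{proof}
Put $\alpha'=\alpha(1+1/\ell)$ and $C=I+(R-I)/\alpha'$. The matrix $C$ has unit
diagonal, and its eigenvalues lie between $(\alpha'-\alpha)/\alpha'$ and
$\Lambda/\alpha'$. Its condition number is therefore at most
$\Lambda\ell/\alpha\le\Lambda\ell^3$. Apply Theorem~\ref{thm:bounded} with
$\kappa=\Lambda\ell^3$, and put $Z_i=\sqrt{\alpha'/r}\,Y_i$.

Then $\E\ip{Z_i}{Z_j}=\alpha'C_{ij}$, which equals $R_{ij}$ for $i\ne j$ and $\alpha'$
for $i=j$. For large $\Lambda$ we have $|Y_i|^2\le\ell+(r+14)\log\ell$, which gives the
bound on $|Z_i|$. We also have $\alpha'\sigma^2\le\alpha(1+2/\ell)$, so the tail
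estimate is Chernoff's bound.
\end{proof}

\section{Incompatibility: covering the sphere}\label{sec:neg}

The counterexamples in \cite{WWW,Ph,WZ} have low rank. This forces the variables to be
linear functions of one random vector $V$, and the margins then constrain $|V|$ too
tightly. Shrinkage destroys the linear relations. They can be approximately restored
by repeating each variable many times and averaging, as in \cite[Prop.~4.1]{WZ}; see
also \cite{AMMN}. To reach the sharp constant we use about $\sqrt d$ directions, each
repeated about $\sqrt d$ times. The directions come from the usual random covering of a
sphere by caps.

\begin{lemma}\label{lem:cover}
Let $t$ be sufficiently large, $k=\lceil t^4\rceil$ and $m=\lceil t^6e^{t^2/2}\rceil$.
There are unit vectors $a_1,\dots,a_m$ in $\R^k$ such that
\[
 \max_{j\le m}\,\ip{a_j}{x}\ge\frac{t}{\sqrt k}\,|x|\qquad(x\in\R^k).
\]
\end{lemma}

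\begin{proof}
Let $a$ be uniform on the unit sphere and let $|x|=1$. The density of
$\sqrt k\ip ax$ at $s$ is $c_k(1-s^2/k)^{(k-3)/2}$, where $c_k\to(2\pi)^{-1/2}$. For
$s^2\le k/2$ this is at least $c_k\exp(-s^2/2-s^4/(2k))$. Integrating over
$[t+1/t,\,t+2/t]$ gives
\[
 \Prob\bigl(\sqrt k\ip ax\ge t+1/t\bigr)\ge c\,t^{-1}e^{-t^2/2}
\]
with an absolute constant $c>0$.

The unit sphere has a net of radius $1/(t\sqrt k)$ with at most $(3t\sqrt k)^k$ points.
Choose $a_1,\dots,a_m$ independently and uniformly. The probability that some point $x$
of the net has $\sqrt k\ip{a_j}x<t+1/t$ for all $j$ is at most
$(3t\sqrt k)^ke^{-ct^5}$. This is less than $1$ for large $t$. Fix a choice for which
no point of the net fails. Passing from a unit vector to the nearest point of the net
changes each $\sqrt k\ip{a_j}{x}$ by at most $1/t$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:obstruction}
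For every sufficiently large $d$ there are a matrix $R_d\in P_d$ and nonempty sets
$J_1,\dots,J_m\subseteq\{1,\dots,d\}$, with $m\le\sqrt d$, having the following
property. Let $0\le\alpha\le1$, let $X$ be a centred random vector with covariance
matrix $\alpha R_d+(1-\alpha)I$, and let $\bar X_j$ be the average of the $X_i$ over
$i\in J_j$. Then
\begin{equation}\label{eq:obs}
 \sqrt{\alpha\,(\log d-9\log\log d)}\;\le\;
 \Bigl\|\max_{j\le m}(\bar X_j)_+\Bigr\|_{L^2}+\frac2{\log d}.
\end{equation}
\end{theorem}

\begin{proof}
Put $t^2=\log d-9\log\log d$. Take $k$, $m$ and $a_1,\dots,a_m$ from
Lemma~\ref{lem:cover}, and let $N=\lceil mt^4\rceil$. Then
\[
 m^2\le mN\le8\,t^{16}e^{t^2}\le 8d/\log d\le d .
\]
List each $a_j$ exactly $N$ times, and let $J_j$ be the set of its positions in the
list. Let $R_d$ be the direct sum of the Gram matrix of this list and $I_{d-mN}$.

Let $A$ be the $m\times k$ matrix with rows $a_j\tp$. It has rank $k$, by
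Lemma~\ref{lem:cover}. The vector $\bar X=(\bar X_1,\dots,\bar X_m)$ has covariance
matrix
\[
 \alpha AA\tp+\frac{1-\alpha}{N}\,I_m .
\]
Put $V=(A\tp A)^{-1}A\tp\bar X$ and $U=\bar X-AV$. Thus $U$ is the projection of
$\bar X$ onto the orthogonal complement of the column space of $A$. Taking traces of
the covariance matrices of $V$ and $U$ gives
\[
 \E|V|^2\ge\alpha k,\qquad \E|U|^2=\frac{(1-\alpha)(m-k)}{N}\le t^{-4}.
\]
On the other hand, Lemma~\ref{lem:cover} gives the pointwise bound
\[
 \frac{t}{\sqrt k}\,|V|\le\max_j\ip{a_j}{V}\le\max_j(\bar X_j)_++|U| .
\]
Take $L^2$ norms and use $t^{-2}\le2/\log d$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $F$ be standardised and supported in $(-\infty,b]$ or in $[-b,\infty)$. For all
sufficiently large $d$,
\[
 \alpha_F(d)\le\frac{b^2}{\log d-10\log\log d}.
\]
\end{corollary}

\begin{proof}
Reflecting $F$ does not change $S_d^F$, so we may assume that $F$ is supported in
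$(-\infty,b]$. If $\alpha R_d+(1-\alpha)I\in S_d^F$, the norm in \eqref{eq:obs} is at
most $b$. Hence
\[
 \alpha\le\frac{(b+2/\log d)^2}{\log d-9\log\log d},
\]
which is below the stated bound when $d$ is large.
\end{proof}

\section{Uniform, arcsine and sign margins}\label{sec:sph}

For these margins the thresholds are attained, to first order, by mixtures of the
low-rank spherical models of Section~\ref{sec:red}. A matrix in $P_d$ has no eigenvalue
above $d$, so for every $F$
\begin{equation}\label{eq:compare}
 \beta_F(\Lambda)\le\alpha_F(\lfloor\Lambda\rfloor).
\end{equation}

\begin{theorem}\label{thm:spherical}
Fix $r\ge1$, and let $\Lambda$ be sufficiently large in terms of $r$. For every $d$,
each $R\in P_d$ with
\[
 \lambda_{\max}(R)\le\Lambda,\qquad
 \lambda_{\min}(R)\ge1-\frac{r}{\log\Lambda+(r+15)\log\log\Lambda}
\]
lies in $C_d^r$, and hence in $S_d^{F_r}$. Moreover,
\[
 \frac{r}{\alpha_{F_r}(d)}=\log d+O_r(\log\log d),\qquad
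 \frac{r}{\beta_{F_r}(\Lambda)}=\log\Lambda+O_r(\log\log\Lambda).
\]
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:Z} with $\alpha=r/(\ell+(r+15)\log\ell)$. The vectors $Z_i$
lie in the unit ball, so $R\in C_d^r$ by Lemma~\ref{lem:ball}. This bounds
$\beta_{F_r}$ from below. Corollary~\ref{cor:upper} with $b=\sqrt r$ bounds
$\alpha_{F_r}$ from above. The other two bounds follow from \eqref{eq:compare}.
\end{proof}

The case $r=3$ is the statement for Spearman matrices, and $r=2$ is the statement for
arcsine margins.

For $d\ge2$, let $K_r(d)$ be the least $K$ such that
\[
 \sum_{i\ne j}a_{ij}R_{ij}\;\le\;K\max_{\substack{u_1,\dots,u_d\in\R^r\\|u_i|=1}}\
 \sum_{i\ne j}a_{ij}\ip{u_i}{u_j}
\]
for all $R\in P_d$ and all real coefficients $a_{ij}$. Then $K_1(d)$ is the
Grothendieck constant of the complete graph \cite{AMMN}, and $K_r(d)$ is its rank-$r$
version \cite{BOV}.

\begin{corollary}\label{cor:groth}
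For fixed $r$, one has $K_r(d)=\frac1r\log d+O_r(\log\log d)$ as $d\to\infty$.
\end{corollary}

\begin{proof}
By the separation theorem, $1/K_r(d)$ is the largest $\alpha$ such that
$\alpha R+(1-\alpha)I\in C_d^r$ for all $R\in P_d$. Theorem~\ref{thm:spherical} with
$\Lambda=d$ bounds this number from below. It is at most $\alpha_{F_r}(d)$, because
$C_d^r\subseteq S_d^{F_r}$.
\end{proof}

\begin{remark}
The coefficient of $\log\kappa$ in Theorem~\ref{thm:bounded} is best possible. If
$|Y_i|^2\le c\log\kappa$ could be achieved for all large $\kappa$ with a constant
$c<1$, the same deduction would give $K_r(d)\le(c/r+o(1))\log d$. This contradicts
Corollary~\ref{cor:groth}.
\end{remark}

\section{General margins}\label{sec:gen}

\begin{theorem}\label{thm:main}
Let $F$ be a standardised law for which
\[
 b=\min\{-\inf\operatorname{supp}F,\ \sup\operatorname{supp}F\}
\]
is finite. Then
\[
 \lim_{d\to\infty}\alpha_F(d)\log d=\lim_{\Lambda\to\infty}\beta_F(\Lambda)\log\Lambda=b^2 .
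\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:upper} and \eqref{eq:compare}, it remains to bound $\beta_F$ from
below. Fix $0<b_1<b_2<b$ and let $X\sim F$. The number
\[
 \eta=\min\{\E(X-b_2)_+,\ \E(-X-b_2)_+\}
\]
is positive. Put $\alpha=b_1^2/\log\Lambda$, and let $R\in P_d$ have spectrum in
$[1-\alpha,\Lambda]$. Take $Z_1,\dots,Z_d$ from Corollary~\ref{cor:Z} with $r=1$.

If $\Lambda$ is large, independently of $d$ and $R$, then $|Z_i|\le b_2$ and
$\E|Z_i|\le\sqrt{2\alpha}\le\eta$. For $t\ge b_2$ the left side of \eqref{eq:stoploss}
is zero. For $0\le t<b_2$ the left side is at most $\eta$ and the right side is at least
$\eta$. Lemma~\ref{lem:convex} gives $R\in S_d^F$. Thus
$\beta_F(\Lambda)\ge b_1^2/\log\Lambda$ for large $\Lambda$, and $b_1$ can be taken
arbitrarily close to $b$.
\end{proof}

For the unbounded laws in the next theorem, the end of the support is replaced by the
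level that is exceeded with probability about $d^{-1/2}$, or $\Lambda^{-1/2}$.

\begin{theorem}\label{thm:tails}
Let $F$ be standardised and symmetric, and let $X\sim F$. Suppose that
$-\log\Prob(|X|>t)\sim ct^p$ as $t\to\infty$, with $c>0$ and $p>2$. Put
$b(x)=\bigl(\frac{\log x}{2c}\bigr)^{1/p}$. Then
\[
 \alpha_F(d)\sim\frac{b(d)^2}{\log d}\quad(d\to\infty),\qquad
 \beta_F(\Lambda)\sim\frac{b(\Lambda)^2}{\log\Lambda}\quad(\Lambda\to\infty).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:compare} we need an upper bound for $\alpha_F$ and a lower bound for
$\beta_F$.

For the upper bound, fix $0<c'<c$, so that $M=\E\exp(c'|X|^p)$ is finite. Suppose that
the vector in Theorem~\ref{thm:obstruction} has margins $F$. By convexity,
$\E\exp(c'|\bar X_j|^p)\le M$ for each $j$. Jensen's inequality then gives
\[
 \E\max_{j\le m}|\bar X_j|^p\le\frac{\log(Mm)}{c'}\le\frac{\log M+\frac12\log d}{c'} .
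\]
Since $p>2$ and $c'$ is arbitrary, the norm in \eqref{eq:obs} is at most
$(1+o(1))\,b(d)$. This proves the upper bound.

For the lower bound, fix $0<\varepsilon<1$. Write $\ell=\log\Lambda$ and
$b=b(\Lambda)$, so that $\ell=2cb^p$, and put $\alpha=(1-\varepsilon)b^2/\ell$. Let
$\Lambda$ be large, so that $\ell^{-2}\le\alpha\le\frac12$. Given $R\in P_d$ with
spectrum in $[1-\alpha,\Lambda]$, take $Z_1,\dots,Z_d$ from Corollary~\ref{cor:Z} with
$r=1$. For large $\Lambda$ we have $|Z_i|\le b$, and for $0\le t\le b$,
\[
 \Prob(|Z_i|>t)\le2\exp\Bigl(-\frac{c\,b^{p-2}t^2}{(1-\varepsilon)(1+2/\ell)}\Bigr)
 \le2\exp\Bigl(-\frac{c\,t^p}{1-\varepsilon/2}\Bigr).
\]
So there is a number $t_0$, depending only on $F$ and $\varepsilon$, such that
$\Prob(|Z_i|>t)\le\Prob(|X|>t)$ for all $t\ge t_0$. Both variables are symmetric, and
integration gives \eqref{eq:stoploss} for $t\ge t_0$. For $0\le t<t_0$ it holds as soon
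as $\sqrt{2\alpha}\le\E(X-t_0)_+$, which is true for large $\Lambda$ because
$\alpha\to0$. Lemma~\ref{lem:convex} gives $R\in S_d^F$.
\end{proof}

\begin{remark}
All of these thresholds are asymptotic. We do not determine $\beta_F(\Lambda)$ for
moderate $\Lambda$, nor the true size of the second-order terms in
Theorem~\ref{thm:spherical}.
\end{remark}

\subsection*{Acknowledgements and disclosures}
This work was prompted by the note of Phillips \cite{Ph}. The shrinkage question for
Spearman matrices is due to Wang and Zhang \cite{WZ}. The arguments and the text were
produced by a large language model.

\end{document}
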